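# Invertible max-algebraic polynomial systems: degree two is polynomial, degree three is PromiseUEOPL-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we consider square systems of max-algebraic polynomial equations that have exactly one solution for every right-hand side. They form a subclass of the Extended Linear Complementarity Problem (ELCP). For nonnegative integer exponents and rational coefficients written in binary, we classify the complexity of solving such systems by their degree. Systems of degree at most two can be solved in polynomial time. Systems of degree three are complete for the class PromiseUEOPL, even if every equation has at most three terms. When unique solvability is not promised, finding either a solution or two points with the same image is UEOPL-complete, again already for degree three and three terms.

**Keywords:** extended linear complementarity problem, max algebra, unique solvability, unique end of potential line.

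## 1 Introduction

### 1.1 Overview

De Schutter and De Moor [5] introduced the ELCP in order to solve systems of polynomial equalities and inequalities in the max algebra. They showed that it is NP-hard and suggested looking for tractable subclasses. We ask the following question. Suppose that a square system has exactly one solution, whatever its right-hand side. Up to which degree does this make the solution easy to find?

We show that quadratic systems of this kind can be solved in polynomial time. Cubic systems are as hard as any problem in PromiseUEOPL, a class that contains the P-matrix Linear Complementarity Problem (LCP), sink finding in unique sink orientations, and simple stochastic games [7]. Higher degrees add no further difficulty.

Section 2 states the results and relates them to earlier work. Section 3 gives the algorithm for quadratic systems. Section 4 proves membership in UEOPL and Section 5 proves hardness. We end with an example and some open questions.

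### 1.2 Notations and definitions

We write $\|\cdot\|$ for the maximum norm and set $\operatorname{sgn}0=+1$. The maximum of an empty set of nonnegative numbers is $0$. All input data are rational and written in binary.

A *term* is an affine function $a+c^Tx$, which in max-algebraic notation is $a\otimes\bigotimes_j x_j^{\otimes c_j}$. We call $a$ its coefficient and the $c_j$ its exponents. A *polynomial* is a maximum of finitely many terms, and we may assume that their exponent vectors are distinct.

**Definition 1.1 (Degree)** *A polynomial has degree at most $d$ if all its exponents are nonnegative integers and the exponents of each term add up to at most $d$.*

### 1.3 The class UEOPL

The following problem is due to Fearnley, Gordon, Mehta and Savani [7].

> Given Boolean circuits $S,P:\{0,1\}^\ell\to\{0,1\}^\ell$ and $V:\{0,1\}^\ell\to\{0,\dots,2^L-1\}$ with $P(0)=0\ne S(0)$ and $V(0)=0$, find one of the following:
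>
> (U) $v$ with $P(S(v))\ne v$;
>
> (V1) $v$ with $S(v)\ne v$, $P(S(v))=v$ and $V(S(v))\le V(v)$;
>
> (V2) $v\neq 0$ with $S(P(v))\ne v$;
>
> (V3) $v\ne v'$, neither fixed by $S$, with $V(v)=V(v')$ or $V(v)<V(v')<V(S(v))$.

UEOPL is the class of search problems that reduce to this problem in polynomial time. Answers of types (V1)–(V3) are called *violations*. The promise that there are no violations defines PromiseUEOPL in the same way.

## 2 Invertible systems

### 2.1 Problem formulation

A *system* consists of $n$ equations in $x\in\mathbb R^n$:

$$F_k(x):=\max_{1\le i\le m_k}\,(a_{ki}+c_{ki}^Tx)=b_k\qquad\text{for }k=1,\dots,n. \tag{1}$$

It is *invertible* if it has exactly one solution for every $b\in\mathbb R^n$. A *collision* is a pair $x\ne x'$ with $F(x)=F(x')$.

**Property 2.1** (cf. [10]) *A system without collisions is invertible.*

**Proof:** The image of $F$ is a finite union of polyhedra, so it is closed. By invariance of domain it is also open. □

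Our results are the following.

**Theorem 2.2** *Invertible systems of degree at most two can be solved in deterministic polynomial time.*

**Theorem 2.3** *Solving an invertible system is PromiseUEOPL-complete. Finding a solution or a collision of an arbitrary system is UEOPL-complete. In both cases membership holds for arbitrary rational exponents, and hardness holds for degree at most three with at most three terms per equation.*

We shall use the following terminology. A *wall* is a hyperplane on which two terms of one equation agree. A *chamber* is a connected component of the complement of the walls. A *selection* $\sigma$ chooses one term in each equation and so defines an affine map $F_\sigma$. It is *regular* if $F_\sigma$ is bijective.

Each chamber has a unique selection with $F=F_\sigma$ on that chamber. If this selection is not regular, any rational point of the chamber yields a collision in polynomial time, by a small move along the kernel.

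### 2.2 Link with the ELCP

As in [5], system (1) is the ELCP

$$\sum_{k=1}^n\prod_{i=1}^{m_k}(b_k-a_{ki}-c_{ki}^Tx)=0\quad\text{subject to}\quad b_k-a_{ki}-c_{ki}^Tx\ge0\ \text{ for all }k,i.$$

The hard instances of Theorem 2.3 are therefore ELCPs with disjoint groups of at most three inequalities.

Theorem 2.2 depends on invertibility, since solvability of general quadratic systems is NP-hard. Indeed, $x+x'=1$ and $\max\{x,x'\}=1$ encode a Boolean variable and its negation. A clause says that the maximum of its literals is $1$, and unused unknowns make the system square.

### 2.3 Link with the P-matrix LCP

If unique solvability is required for all coefficients $a_{ki}$, and not only for all $b$, one obtains the row $\mathcal W$-property of Sznajder and Gowda [16]. This property generalizes P-matrices. Borzechowski et al. [4] showed that the vertical P-matrix LCP reduces to the ordinary one.

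It is conjectured in [7] that the P-matrix LCP is UEOPL-hard. Theorem 2.3 proves hardness when only $b$ varies, and it does not settle that conjecture. The problem shown to be complete in [7], One-Permutation Discrete Contraction, is specified by Boolean circuits. System (1) contains neither circuits nor nested maxima.

### 2.4 Link with other work

Grigoriev and Radchenko [10] gave criteria for a tropical polynomial map to be bijective. Froese, Grillo and Skutella [8] studied the complexity of deciding injectivity of ReLU layers. Ghosh, Goldberg and Hollender [9] treated bimatrix games under the different promise that the given instance has a unique equilibrium.

Our classification has an analogue in conventional algebra. Complex quadratic maps with a nonzero constant Jacobian determinant are invertible [17], while the question for general degree reduces to degree three [1].

## 3 An algorithm for quadratic systems

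In this section (1) is invertible and has degree at most two. After scaling, all $a_{ki}$ and $b_k$ are integers. Let $x^*$ be the solution. We first derive an error bound, then turn (1) into a fixed point problem for a nonexpansive map, and finally combine the two.

**Property 3.1** *We have $\|x-x'\|\le n\|F(x)-F(x')\|$ for all $x,x'$. Moreover $2x^*$ is an integer vector.*

**Proof:** Let $J$ be the matrix of $F$ on a chamber. It is nonsingular. We use a standard half-integrality argument for the $k$th column $y$ of $J^{-1}$.

The rows other than row $k$ impose conditions of the form $y_i=0$ or $y_i=-y_j$, and their solution space is a line. These conditions still hold if every nonzero component is replaced by its sign. So $y=\lambda s$ with $s\in\{0,\pm1\}^n$, and row $k$ gives $|\lambda|\in\{\frac12,1\}$. Hence all entries of $J^{-1}$ belong to $\{0,\pm\frac12,\pm1\}$.

The images of the closed chambers are finitely many polyhedra that cover $\mathbb R^n$. On each of them $F^{-1}$ has the form $b\mapsto J^{-1}(b-a)$ with $a$ integer. This gives the second claim. The first follows by cutting the segment from $F(x)$ to $F(x')$ into pieces that each lie in one of these polyhedra. □

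Define $F^\infty(d)=\lim_{\lambda\to\infty}F(\lambda d)/\lambda$, so that $F_k^\infty(d)=\max_i c_{ki}^Td$. The inequality of Property 3.1 passes to the limit. Hence $F^\infty$ is injective.

**Proposition 3.2** *In polynomial time we can find a partition of the unknowns into $r$ blocks, signs $s_j=\pm1$ and integers $p_j$ with the following property. Under the substitution*

$$x_j=p_j+s_jt_T\qquad\text{for } j\text{ in block }T, \tag{2}$$

*$n-r$ components of $F(x)-b$ vanish identically. The others, suitably ordered, form the vector $t-N(t)$, where $\|N(t)-N(t')\|\le\|t-t'\|$ for all $t,t'\in\mathbb R^r$.*

**Proof:** We maintain a partition, signs and integers. Each block $T$ also has $\#T-1$ *internal* equations, such that:

1. every term of an internal equation of $T$ has the form $a+x_i+x_j$ with $i,j\in T$ and $s_i=-s_j$;
2. the internal equations hold identically under (2).

Initially the blocks are singletons, $s_j=1$ and $p_j=0$.

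Split a block $T$ into $T^+$ and $T^-$ according to the signs, and let $d^\pm$ be minus the indicator vector of $T^\pm$. Since $d^+\ne d^-$, we have $F^\infty(d^+)\ne F^\infty(d^-)$. Both images equal $-1$ in the internal equations of $T$ and $0$ in those of the other blocks. So one of them is nonzero in some equation $k(T)$ that is not internal to any block. After reversing the signs on $T$ if necessary, this means:

$$\text{every term of equation }k(T)\text{ contains an unknown from }T^+. \tag{3}$$

Such an equation can be found by inspection.

Suppose that $k(T)=k(T')=k$ for two different blocks. Since the degree is at most two, every term of equation $k$ is $a+x_i+x_j$ with $i\in T^+$ and $j\in T'^+$. Under (2) this equation becomes $t_T+t_{T'}=\gamma$ for an integer $\gamma$. We substitute $t_{T'}=\gamma-t_T$, merge the two blocks and make $k$ internal. This reverses the signs on $T'$, so conditions 1 and 2 are preserved. Then we choose the equations $k(T)$ again.

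After at most $n-1$ merges the $k(T)$ are distinct. There are exactly $r$ non-internal equations, so each of them is some $k(T)$. By (3), every term of equation $k(T)$ becomes $t_T$ plus a constant plus at most one summand $\pm t_{T'}$. Hence $F_{k(T)}(x)-b_{k(T)}-t_T$ is a maximum of $1$-Lipschitz functions of $t$. We take it to be $-N_T(t)$. □

The merging steps used only equations of (1), so $x^*$ has the form (2) for some $t^*$. Then $N(t^*)=t^*$, the vector $2t^*$ is integer, and Property 3.1 gives

$$\|t-t^*\|\le n\|t-N(t)\|. \tag{4}$$

We now use an anchored iteration of Halpern type [11]. Restarts of such iterations have been used before, for example in [6].

**Algorithm 1: solve an invertible quadratic system**

1. Compute (2) and $N$. Set $t\leftarrow0$, $\theta\leftarrow n\|N(0)\|$ and $\varepsilon\leftarrow1/(8n)$.
2. While $\theta\ge\frac14$:
   - set $t^0\leftarrow t$;
   - repeat $t\leftarrow\varepsilon t^0+(1-\varepsilon)N(t)$ exactly $q=8n\lceil\log_2 8n\rceil$ times;
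   - set $\theta\leftarrow\theta/2$.
3. Round each component of $t$ to the nearest multiple of $\frac12$ and return (2).

**Proof of Theorem 2.2:** We show that $\|t-t^*\|\le\theta$ at the start of every round. Initially this is (4).

Let $t^0,t^1,\dots$ be the iterates of one round. Since $N$ is nonexpansive and fixes $t^*$, all $t^j$ and all $N(t^j)$ lie within distance $\theta$ of $t^*$. The iteration contracts by the factor $1-\varepsilon$, and $(1-\varepsilon)^q\le\varepsilon$. Therefore

$$\|t^q-N(t^q)\|\le\|t^q-t^{q+1}\|+\varepsilon\|t^0-N(t^q)\|\le2\theta(1-\varepsilon)^q+2\theta\varepsilon\le\frac{\theta}{2n}.$$

By (4) we get $\|t^q-t^*\|\le\theta/2$, as required. So the final rounding yields $t^*$.

The number of iterations is polynomial. The iterates are bounded, and each iteration multiplies their common denominator by at most $8n$. Hence all numbers have polynomial length. □

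## 4 Membership in UEOPL

We follow the preimage of a line segment, as in Katzenelson's method [13]. A similar path is used for the P-matrix LCP in [7].

**Proposition 4.1** *Finding a solution or a collision of (1) reduces in polynomial time to the problem of Section 1.3. Every violation of the resulting instance yields a collision.*

**Proof:** *Choice of a segment.* For a selection $\sigma$ and distinct walls $H,H'$, the affine subspace $F_\sigma(H\cap H')$ is empty or has dimension at most $n-2$. For each nonempty one choose a hyperplane that contains both it and $b$. Let $\mathcal Y$ consist of these hyperplanes and of all hyperplanes $F_\sigma(H)$ with $\sigma$ regular.

By Cramer's rule [15] these hyperplanes can be chosen with polynomial encoding length. So we can compute an integer $M$ of polynomial length with the following property. Every wall, and every $F_\sigma^{-1}(Y)$ with $\sigma$ regular and $Y\in\mathcal Y$, has an integer equation whose coefficients are less than $M$ in absolute value. The point $x^0=(M,M^2,\dots,M^n)$ satisfies none of these equations.

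If the selection $\sigma_0$ at $x^0$ is not regular, we have a collision and are done. Otherwise $F(x^0)$ lies on no member of $\mathcal Y$. Put

$$b(t)=(1-t)F(x^0)+tb,\qquad x_\sigma(t)=F_\sigma^{-1}(b(t))\quad\text{for regular }\sigma .$$

For $t<1$ the point $x_\sigma(t)$ lies on at most one wall, and $x_\sigma(0)$ lies on none.

Call $t$ *critical* if some $x_\sigma(t)$ lies on a wall. Critical values are nonzero rationals whose denominators are at most some $M'$ of polynomial length. Take a power of two $Z>2M'^2$ and put $t_i=(2i+1)/Z$ for $0\le i<Z/2$. No $t_i$ is critical, and each interval $[t_i,t_{i+1}]$ contains at most one critical value. The intervals $[0,1/Z]$ and $[1-1/Z,1)$ contain none.

*Vertices.* A *vertex* is a pair $(i,\sigma)$ with $\sigma$ regular and $F(x_\sigma(t_i))=b(t_i)$. In that case $\sigma$ is the selection of the chamber containing $x_\sigma(t_i)$. So two different vertices with the same index give a collision. The pair $(0,\sigma_0)$ is a vertex. A vertex with the last index gives the solution $x_\sigma(1)$, by continuity.

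*Steps.* Given a vertex $(i,\sigma)$ and an index $i'=i\pm1$, we compute a collision or a vertex with index $i'$. If $x_\sigma(t)$ meets no wall between $t_i$ and $t_{i'}$, we return $(i',\sigma)$.

Otherwise it crosses exactly one wall, at some value $\hat t$, and enters a chamber $C$ with selection $\tau$. If $\tau$ is not regular, we return a collision. If it is regular, then $x_\tau(\hat t)=x_\sigma(\hat t)$, and $x_\tau$ crosses the same wall and no other in this interval. So exactly one of $x_\tau(t_{i'})$ and $x_\tau(t_i)$ lies in $C$. In the first case we return the vertex $(i',\tau)$. In the second case we return the collision $x_\tau(t_i),x_\sigma(t_i)$.

*The instance.* Encode pairs by strings so that $(0,\sigma_0)$ is the zero string, and let $V$ be the index. Let $S$ and $P$ perform the forward and the backward step. They fix their argument if it is not a vertex, if the new index is out of range, or if the step returns a collision. If $S(0)=0$, the problem is already solved.

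An answer (V1) cannot occur, and an answer (V3) consists of two vertices with the same index. An answer (V2) exhibits either a step that returns a collision or two vertices with the same index. The same holds for an answer (U), unless it is a vertex with the last index. □

## 5 Hardness of cubic systems

It is easy to simulate a circuit by equations when the right-hand side is zero. The difficulty is that any other right-hand side adds an error to every gate, and the map must remain injective for all such errors. We first construct a network that tolerates small errors. Then we add terms that take over when the errors are large.

### 5.1 Verifiable lines

Fix an instance $(S,P,V)$. Call $v$ *terminal* if it is an answer of type (U) or (V1). For $0\le i<2^L$ we say that $v$ is *accepted at $i$* if $V(v)\le i$ and either $v$ is terminal or $i<V(S(v))$.

Let $\operatorname{next}(i,v)=v$ if $v$ is accepted at $i+1$, and $\operatorname{next}(i,v)=S(v)$ otherwise. A *fork* is a pair of different strings that are accepted at the same index. This is a version of the verifiable lines of [3].

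**Property 5.1**

1. *The zero string is accepted at $0$. If $v$ is accepted at $i<2^L-1$, then $\operatorname{next}(i,v)$ is accepted at $i+1$.*
2. *A fork, or a string accepted at $2^L-1$, yields an answer to $(S,P,V)$.*
3. *If there are no violations, then there are no forks.*

**Proof:** 1. The first claim follows from $S(0)\ne0$. Suppose that $v$ is accepted at $i$ but not at $i+1$. Then $v$ is not terminal, and $w=S(v)$ satisfies $w\ne v$, $P(w)=v$ and $V(w)=i+1$. If $w$ is terminal, we are done. Otherwise $P(S(w))=w$, so $S(w)\ne w$, and hence $V(S(w))>i+1$.

2. A string accepted at $2^L-1$ is terminal. A fork either contains a terminal string or is an answer (V3).

3. Call $v$ *live* if $S(v)\ne v$ or $P(S(v))\ne v$. Accepted strings are live. For a live $v\ne0$, put $w=P(v)$. Then $S(w)=v$ because (V2) does not occur, and $w\ne v$ because $v$ is live. So $w$ is live and not terminal, and $V(w)<V(v)$.

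Repeating this, we see that every live string is reached from $0$ by iterating $S$, through nonterminal strings and with $V$ strictly increasing. If $v$ comes before $v'$ on this path, then $v$ is not terminal and $V(S(v))\le V(v')$. So they are not accepted at the same index. □

From now on strings are vectors in $\{\pm1\}^\ell$, and $v^0$ is the initial string.

### 5.2 Networks with errors

A *network* with input $u$ is a sequence of variables $y_1,y_2,\dots$, called gates. Each gate has an *error* of one of the forms

$$e_g=y_g-h\ \ (\text{maximum}),\qquad e_g=y_g+z\ \ (\text{negation}),\qquad e_g=2y_g-z\ \ (\text{halving}). \tag{5}$$

Here $z$ is an input or an earlier gate. The function $h$ is a polynomial in the inputs and earlier gates, of degree at most two and with at most two terms.

The vectors $u$ and $e$ determine the gates uniquely. We call the resulting values *actual*, and we call the values for the same $u$ and $e=0$ *nominal*. Nominally, networks compute constants, maxima, minima, absolute values and integer linear combinations, with polynomial overhead.

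Each gate is $2$-Lipschitz in its arguments. For a network with $G$ gates, induction gives two facts.

- **(N1)** Actual and nominal values differ by at most $(2^G-1)\|e\|$.
- **(N2)** For fixed $e$, a gate that is computed from a given set of variables is a $2^G$-Lipschitz function of them.

For a predicate $\Pi$ given by a Boolean circuit, and a real vector $\xi$, define

$$[\Pi](\xi)=\begin{cases}\phantom{-}\min_i|\xi_i|&\text{if }\Pi(\operatorname{sgn}\xi)\text{ holds},\\-\min_i|\xi_i|&\text{otherwise.}\end{cases}$$

A network computes this function nominally. To see this, replace AND, OR and NOT by minimum, maximum and negation. If no $\xi_i$ vanishes, the result has the correct sign and has absolute value at least $\min_i|\xi_i|$. Truncating it to the interval with endpoints $\pm\min_i|\xi_i|$ gives $[\Pi](\xi)$ in all cases.

### 5.3 A network for the line

The input consists of *registers* $u_0,\dots,u_{L-1}\in\mathbb R^\ell$, one for each *level*. In the solution, the signs of $u_{L-1}$ will give the string halfway along the line, those of $u_{L-2}$ the string at three quarters, and so on. This recursive halving comes from reversible pebbling [2], as used in [3, 7, 12].

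All formulas in this subsection define nominal values. Put

$$R_k=8(k+1),\qquad D_k=8(L-k),\qquad R=R_L .$$

Let $\bar u_k=-\max\{-3R,-\max\{-3R,u_k\}\}$ componentwise, computed by four gates per component. This truncates $u_k$ to $[-3R,3R]$. For every fixed $e$, the actual value of $\bar u_{ki}$ is a nondecreasing $1$-Lipschitz function of $u_{ki}$. We add a constant register $\bar u_L=3Rv^0$, and we put $\mu_k=\min_i|\bar u_{ki}|$.

Set $\alpha_L=R$. For $k=L-1,\dots,0$ define

$$\rho_k=\min_{j>k}|\alpha_j|,\qquad I_k=2^k+\sum_{k<j<L,\ \alpha_j\ge0}2^j,$$

$$\alpha_k=\min\bigl\{\mu_k-2R,\ [\operatorname{sgn}\bar u_k\text{ is accepted at }I_k](\alpha_{k+1},\dots,\alpha_L,\bar u_k)\bigr\}.$$

The index $I_k$ is not a gate. It occurs only inside predicates.

The *candidates* of level $k$ are the following strings:

- $\operatorname{sgn}\bar u_k$, taken from register $k$;
- $\operatorname{next}(I_k-1,\operatorname{sgn}\bar u_j)$, taken from register $j$, for $j=0,\dots,L$.

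A candidate is *good* if it is accepted at $I_k$. Let $\mathcal C(u)$ be the list of all good candidates together with their indices. It can be computed in polynomial time.

For a candidate $v$ of level $k$ taken from register $j$, form the number

$$[v\text{ is good and }v_i=+1](\alpha_{k+1},\dots,\alpha_L,\bar u_j).$$

Let $p_{ki}$ be the maximum of these numbers over all candidates of level $k$. Finally, for $k=0,\dots,L-1$ in this order, define

$$d_k=\max_{j<k}\|u_j-s_j\|,\qquad \omega_k=\min\{2,\ \rho_k-R_k-2,\ D_k-d_k-2\},$$

$$s_{ki}=4R\,\bigl(\max\{0,\min\{p_{ki}-2,\ \omega_k\}\}-1\bigr). \tag{6}$$

We define $d_L$ in the same way as $d_k$. Note that $|s_{ki}|\le4R$. Let $G$ be the number of gates of this network. It is polynomial in the size of $(S,P,V)$.

Call level $k$ *active* if $\rho_k\ge R_k$ and $d_k\le D_k$.

**Property 5.2** *Suppose that $\mathcal C(u)$ contains no fork.*

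1. *Every active level $k$ has a good candidate $v^{(k)}$ taken from a register $j$ with $\mu_j\ge8$. Consequently $p_{ki}\ge8$ if $v^{(k)}_i=+1$, and $p_{ki}\le0$ otherwise.*
2. *If $u_k=s_k$ for all $k$, then $\operatorname{sgn}\bar u_0$ is accepted at $2^L-1$.*

**Proof:** The consequence in claim 1 holds because $\rho_k\ge8$ and all good candidates of a level are the same string.

Call register $k$ *full* if $\mu_k=3R$ and $\operatorname{sgn}\bar u_k$ is accepted at $I_k$. Call it *empty* if $\mu_k<8$ or $\operatorname{sgn}\bar u_k$ is not accepted at $I_k$. Since $\rho_k\le R$, a full register has $\alpha_k=\rho_k$. An empty register has $\alpha_k\le-\rho_k$: use the first entry of the minimum if $\mu_k\le R$, and the second entry otherwise. In both cases $\rho_{k-1}=\rho_k$ when $k\ge1$.

We shall also use the following observation.

$(*)$ *If the conclusion of claim 1 holds at level $j$, and if $\rho_j\ge R_{j+1}$ and $d_{j+1}\le D_{j+1}$, then register $j$ is full.*

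Indeed, in that case $\omega_j=2$, so (6) gives $s_j=4Rv^{(j)}$. Since $\|u_j-s_j\|\le D_{j+1}<R$, we get $\bar u_j=3Rv^{(j)}$.

We prove claim 1 by induction on $k$. If register $k$ is not empty, then $\operatorname{sgn}\bar u_k$ is the required candidate. So assume that it is empty.

If $k=0$, let $j\ge1$ be the least index with $\alpha_j>0$. If $j<L$, then $\mu_j>2R$ and $\operatorname{sgn}\bar u_j$ is accepted at $I_j=I_0-1$. If $j=L$, then $I_0=1$ and $\operatorname{sgn}\bar u_L=v^0$. In both cases the candidate taken from register $j$ is good, by Property 5.1.

If $k>0$, consider $j=k-1,\dots,0$ in turn. At each stage we have $\rho_j=\rho_k\ge R_{j+1}$ and $d_{j+1}\le d_k\le D_{j+1}$. So level $j$ is active, and by the induction hypothesis and $(*)$ its register is full. Thus $\alpha_k<0$ and $\alpha_{k-1},\dots,\alpha_0>0$, which gives $I_0=I_k-1$. Hence the candidate taken from the full register $0$ is good.

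For claim 2, note that all $d_j$ vanish and that $\rho_{L-1}=R_L$. The same descent, now starting at $j=L-1$, shows that all registers are full. So $I_0=2^L-1$, and $\operatorname{sgn}\bar u_0$ is accepted there. □

The network computes $s_k$ from all registers. The second part of the next property says that, for small errors and fixed lower differences $u_j-s_j$, it depends only on the higher registers.

**Property 5.3** *Fix $e$ and two inputs $u,u'$. Let $\Delta$ denote differences of actual values. Put $\delta_k=\|\Delta\bar u_k\|$, $\delta=\max_k\delta_k$ and $\Lambda=(8R+2)2^G$.*

1. *We have $\|\Delta s_k\|\le\Lambda\max\{\delta,\ \max_{j<k}\|\Delta(u_j-s_j)\|\}$.*
2. *Suppose that $\|e\|\le2^{-G}$, that $\Delta(u_j-s_j)=0$ for all $j<k$, and that $\mathcal C(u)\cup\mathcal C(u')$ contains no fork. Then $\|\Delta s_k\|\le\Lambda\max_{j>k}\delta_j$.*

**Proof:** The gates that compute $u_j-s_j$ differ from the actual value of this difference by constants that depend only on $e$. The vector $s_k$ is computed from these gates, for $j<k$, and from $\bar u$. So claim 1 follows from (N2).

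For claim 2, fix a component $i$. The minimum in (6) is computed as $-\max\{2-p_{ki},-\omega_k\}$. We consider two modified networks with the same errors:

- Let $s^-$ be the actual value of $s_{ki}$ when the outer maximum in (6) keeps only its term $0$. It depends only on $e$.
- Let $s^+$ be the actual value of $s_{ki}$ when the inner maximum keeps only its term $-\omega_k$. By (N2) and our hypothesis, $|\Delta s^+|\le2^G\max_{j>k}\delta_j$.

By (N1), in all three networks each gate is within distance $1$ of its nominal value. For each of the two inputs there are three possibilities.

- Level $k$ is not active. Then nominally $\omega_k<-2$. The outer maximum selects $0$, both in the original network and in that of $s^+$. So $s_{ki}=s^-=s^+$.
- Level $k$ is active and $v_i^{(k)}=-1$. Then nominally $p_{ki}-2\le-2$, so $s_{ki}=s^-$.
- Level $k$ is active and $v_i^{(k)}=+1$. Then nominally $2-p_{ki}\le-6$ and $-\omega_k\ge-2$, so $s_{ki}=s^+$.

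The bound follows unless level $k$ is active for both inputs and their strings $v^{(k)}$ differ. In that case their indices $I_k$ differ, because there is no fork. So for some $j>k$ the nominal value of $\alpha_j$ is at least $8$ for one input and at most $-8$ for the other. By (N1) and (N2) this forces $\max_{j>k}\delta_j\ge2^{-G}$. Since $|\Delta s_{ki}|\le8R+2$, the bound holds in this case too. □

### 5.4 Injectivity for arbitrary errors

Put $\eta_k=2^{-G}16^{-k}$ for $k=0,\dots,L$. Let $\beta$ be the least positive integer with $2^{-\beta}\,3R\le\eta_L/16$, and put $K=2^{\beta+1}\Lambda^{2L}$. These numbers have polynomial length.

To each $\bar u_{ki}$ we append a chain of $\beta$ halving gates that ends in a gate $\nu_{ki}$, followed by a negation gate $\hat\nu_{ki}$. From now on $e$ includes the errors of these new gates. They do not feed into the network of Section 5.3, and $G$ keeps its meaning. So Property 5.3 remains valid.

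For each gate $g$, old or new, put $\pi_{kig}=\nu_{ki}$ if $g$ is a maximum gate, and $\pi_{kig}=-\hat\nu_{ki}$ otherwise. This distinction serves only to keep the degree low. Define

$$\psi_k(z)=\max\{z-\eta_k/4,\,0\}+\min\{z+\eta_k/4,\,0\},$$

$$\Gamma_{ki}=K\sum_g\bigl(\psi_k(\pi_{kig})+\psi_k(e_g+\pi_{kig})\bigr).$$

Now regard the inputs and the gates as independent unknowns $X=(u,y)$, with $e$ given by (5). We obtain a square map

$$\Phi(X)=\bigl(e,\ u-s+\Gamma\bigr).$$

**Property 5.4** *For fixed $e$, the value $\Gamma_{ki}$ is a nondecreasing function of $u_{ki}$. If $\|e\|\le\eta_{k+1}$, it is identically zero. If $\|e\|\ge\eta_k$, then $|\Delta\Gamma_{ki}|\ge2\Lambda^{2L}|\Delta\bar u_{ki}|$ for any two inputs.*

**Proof:** We have $\pi_{kig}=2^{-\beta}\bar u_{ki}+\zeta_g$, where $\zeta_g$ is independent of $u$ and $|\zeta_g|\le2\|e\|$. Since $\psi_k$ is nondecreasing, the first claim follows. By (N1) and the choice of $\beta$,

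$$2^{-\beta}|\bar u_{ki}|\le2^{-\beta}(3R+2^G\|e\|)\le(\eta_L+\|e\|)/16.$$

If $\|e\|\le\eta_{k+1}$, every argument of $\psi_k$ has absolute value at most $4\eta_{k+1}=\eta_k/4$. So $\Gamma_{ki}=0$.

If $\|e\|\ge\eta_k$, choose $g$ with $|e_g|=\|e\|$. One of $\zeta_g$ and $e_g+\zeta_g$ has absolute value at least $\|e\|/2$. For all inputs, the corresponding argument of $\psi_k$ has the same sign, and its absolute value is at least $3\|e\|/8>\eta_k/4$. Hence this summand of $\Gamma_{ki}$ changes by exactly $K2^{-\beta}\Delta\bar u_{ki}$. No other summand changes in the opposite direction. □

**Proposition 5.5** *If $\Phi(X)=\Phi(X')$ with $X\ne X'$, then $\mathcal C(u)\cup\mathcal C(u')$ contains a fork. If $\Phi(X)=0$, then $\mathcal C(u)$ contains a fork or $\operatorname{sgn}\bar u_0$ is accepted at $2^L-1$.*

**Proof:** Suppose that $\Phi(X)=\Phi(X')$ and that there is no such fork. The two points have the same $e$, and $\Delta u_{ki}+\Delta\Gamma_{ki}=\Delta s_{ki}$. By Property 5.4 the two summands cannot have opposite signs. So

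$$|\Delta u_{ki}|\le|\Delta s_{ki}|,\qquad |\Delta(u_{ki}-s_{ki})|=|\Delta\Gamma_{ki}|\le|\Delta s_{ki}|. \tag{7}$$

By (7), claim 1 of Property 5.3 and induction on $k$,

$$\|\Delta s_k\|\le\Lambda^{k+1}\delta\le\Lambda^L\delta. \tag{8}$$

We now show by descending induction that $\delta_k\le\frac12\Lambda^{-k-1}\delta$. There are two cases.

- If $\|e\|\ge\eta_k$, then Property 5.4, (7) and (8) give $2\Lambda^{2L}\delta_k\le\Lambda^L\delta$, which suffices.
- If $\|e\|<\eta_k$, then $\Gamma_j=0$ for all $j<k$, and so $\Delta(u_j-s_j)=0$ for these $j$. Claim 2 of Property 5.3 and (7) give $\delta_k\le\|\Delta u_k\|\le\Lambda\max_{j>k}\delta_j$, and we apply the induction hypothesis.

It follows that $\delta\le\delta/2$, so $\delta=0$. By (8) and (7) we get $u=u'$. Since $u$ and $e$ determine $y$, we have $X=X'$.

If $\Phi(X)=0$, then $e=0$. Hence $\Gamma=0$, all values are nominal, and $u=s$. Now apply claim 2 of Property 5.2. □

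### 5.5 From $\Phi$ to a cubic system

It remains to remove the nesting and the subtractions from $\Phi$. We add unknowns and combine components linearly, a device also used in [1] and in Example 6 of [10].

**Proposition 5.6** *In polynomial time we can construct a system $F$ of degree at most three, with at most three terms per equation, whose unknowns include $X$. Every zero of $F$ projects to a zero of $\Phi$, and every collision of $F$ projects to a collision of $\Phi$.*

**Proof:** Every argument of $\psi_k$ has the form $f-f'$, as follows.

| argument | $f$ | $f'$ |
|---|---|---|
| $\nu$ | $\nu$ | $0$ |
| $-\hat\nu$ | $0$ | $\hat\nu$ |
| $e_g+\nu$, maximum gate | $y_g+\nu$ | $h$ |
| $e_g-\hat\nu$, negation gate | $y_g+z$ | $\hat\nu$ |
| $e_g-\hat\nu$, halving gate | $2y_g$ | $z+\hat\nu$ |

In each row $f$ is a single term, $f'$ has at most two terms, and both have degree at most two. With $t=\eta_k/4$ we have

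$$\psi_k(f-f')=\max\{f-t,f'\}-f'+(f+t)-\max\{f+t,f'\}.$$

Together with (5) this gives $\Phi=\Phi_0+\sum_j\gamma_jM_j$. Here $\Phi_0$ is affine with an integer linear part, the $\gamma_j$ are integer vectors, and each $M_j$ is a polynomial of degree at most two with at most three terms.

For each $j$ add an unknown $w_j$ and the component $w_j+M_j$. This component has degree at most three and at most three terms. Subtract $\sum_j\gamma_j(w_j+M_j)$ from the original components. They become the components of the affine map $\Phi_0-\sum_j\gamma_jw_j$.

Next we repeatedly add an unknown $z$ together with the component $z+z'+z''$. Here $z'$ and $z''$ are earlier unknowns, which may coincide or be omitted. Modulo these components we can negate, add and double unknowns. Using binary expansions, polynomially many steps make each of the affine components above congruent to a single unknown plus a constant. We replace it by that term.

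The resulting square system $F$ has the required form. Up to an invertible linear transformation of its components, it consists of $\Phi$ and the added components. The added unknowns are determined successively by $X$ and the values of the added components. Both claims follow. □

**Proof of Theorem 2.3:** Proposition 4.1 gives membership in UEOPL. It maps invertible systems to instances without violations, so it also gives membership in PromiseUEOPL.

For hardness, take the system of Proposition 5.6 with $b=0$. By Proposition 5.5, a solution or a collision yields, in polynomial time, a fork or a string accepted at $2^L-1$. By Property 5.1 this gives an answer to $(S,P,V)$. If $(S,P,V)$ has no violations, then there are no forks. So $F$ has no collisions, and by Property 2.1 it is invertible. □

**Remarks:**

1. The two problems of Theorem 2.3 are not NP-hard unless NP = coNP, because a solution or a collision always exists and can be checked in polynomial time [14]. This contrasts with the general ELCP.
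2. By Theorem 2.3, solving an invertible system with arbitrary rational exponents reduces in polynomial time to solving an invertible cubic system with at most three terms per equation. By [7], so do the P-matrix LCP and simple stochastic games.

## 6 Example

We illustrate Section 3 with the system

$$x_1\otimes x_2=3,\qquad x_2\otimes x_3=4,\qquad x_1\otimes x_4\oplus1\otimes x_3=4,\qquad x_2\otimes x_4\oplus x_4=4 .$$

Proposition 3.2 yields the blocks $\{1,2,3\}$ and $\{4\}$, with $x=(t_1,\,3-t_1,\,1+t_1,\,t_2)$ after a shift of $t_1$. The last two equations become

$$t_1=4-\max\{t_2,2\},\qquad t_2=4-\max\{3-t_1,0\}.$$

The second makes $t_2$ a nondecreasing function of $t_1$, so the first has exactly one solution. The same argument applies to every right-hand side, so the system is invertible.

The plain iteration $t\leftarrow N(t)$ can cycle:

$$(1,2)\to(2,2)\to(2,3)\to(1,3)\to(1,2).$$

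Algorithm 1 finds $t^*=(\frac32,\frac52)$, which gives $x^*=(\frac32,\frac32,\frac52,\frac52)$.

## 7 Conclusions and Future Research

For square max-algebraic systems with nonnegative integer exponents, unique solvability for every right-hand side gives a polynomial time algorithm up to degree two. From degree three on, the problem is PromiseUEOPL-complete.

Three questions remain open. First, our hard instances have three terms per equation, and we do not know whether two suffice. Second, they have exponentially large coefficients once denominators are cleared, so a pseudo-polynomial algorithm for cubic systems is not excluded. Third, Algorithm 1 does not produce a collision when a quadratic system is not invertible, and it would be interesting to know whether a solution or a collision can always be found in polynomial time in degree two.
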